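# Bits, Events and Rounds in Nash Equilibrium Seeking for Quadratic Games: A Lower Bound and a Matching Broadcast Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Compression and event triggering both reduce the communication of distributed Nash equilibrium (NE) seeking, and recent algorithms use them together. This paper determines how far the two savings can be combined in strongly monotone quadratic games. Consider $n\ge2$ agents with actions of equal dimension and total dimension $N$, and fix any bound $\kappa>1$ on the condition number. Suppose an algorithm runs for $K$ iterations and reaches accuracy $\varepsilon$ with $m$ triggering events spread over $R$ rounds, where $n\le m\le nR$. We prove that on every directed graph it must, in the worst case, transmit at least
$$\Big[N+\frac{N^2}{2}\Big(\frac{n-2}{m}+\frac1R\Big)\Big]\log_2\frac1\varepsilon-O\big(N^2+(N+m)\log 2K\big)$$
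bits. Packets must be self-delimiting, but the update rule, the compressor and the deterministic or stochastic trigger are arbitrary. On the complete graph, for $m=rn$ and $R=rq$ with $q$ dividing $n$, a time-triggered algorithm attains the leading term with remainder $O(N^2+rN)$. The coefficient of $\log_2(1/\varepsilon)$ is therefore exact in these cases. On a directed ring of even length with $m=R=rn$ and $r\ge2$, the optimal coefficient is larger by a factor of order $n$.

## I. INTRODUCTION

Networks of self-interested agents, such as sensors choosing positions or consumers scheduling demand, are commonly modelled as noncooperative games. When each cost function is private, the agents must exchange messages to find a Nash equilibrium (NE). The price of this exchange depends on how many bits are sent, how many times a transmitter is activated, and how many rounds are used.

Compression addresses the first quantity [2], [3], and event triggering addresses the other two [4]. Chen et al. [1] combined the two techniques over directed graphs in their algorithms ETC-DNES and SETC-DNES, and reported large savings in both bits and transmissions on a quadratic game. This raises the question of how far these savings can be pushed at the same time, and whether a better trigger would push them further.

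Existing lower bounds leave this question open. Tsitsiklis and Luo [5] showed that $\Omega(N\log(1/\varepsilon))$ bits are needed in $N$-dimensional distributed optimization, and Nekouei et al. [6] gave information-theoretic bounds for games over noisy channels. Solving a linear system exactly takes $\Omega(N^2)$ words [7], and preconditioned methods for high accuracy are analyzed in [8]. None of these lower bounds shows how the number of bits grows as the number of transmissions falls. Round lower bounds for quadratic and saddle problems restrict the algorithm to spans of gradients and related vectors [9], [10]. Arjevani and Shamir [9] removed this restriction for a single round with at most a small multiple of $N^2$ bits, and asked for multi-round bounds without it. Brânzei and Nisan [11] proved an unrestricted trade-off for intersecting two monotone curves, but it relies on curves with many degrees of freedom.

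The closest results we know concern regression with bounded memory. Improving on Sharan, Sidford and Valiant [12], the preprints [13] show that a learner with $O(N^2)$ bits of memory needs $\Omega(N\log(1/\varepsilon))$ Gaussian equations. There, every equation is fresh and is seen once. In a game, each agent returns to the same equations, chooses when to speak, and also conveys information by remaining silent.

The contributions of this paper are as follows.

1. We prove the lower bound stated in the abstract, with explicit constants, for every directed graph and every algorithm with self-delimiting packets (**Theorem 1**). It covers two agents as well as many, and it remains informative for budgets arbitrarily far above $N^2$ bits.
2. We give an algorithm for the complete graph with the same coefficient of $\log(1/\varepsilon)$ whenever $m=rn$, $R=rq$ and $q$ divides $n$ (**Theorem 2**, **Corollary 1**). Its schedule is fixed in advance. For these budgets, no trigger improves the worst-case coefficient as long as $\log K=o(\log(1/\varepsilon))$.
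3. For scalar actions and fixed $\kappa$, quantized gradient play on the complete graph uses $O(n\log(1/\varepsilon))$ events and bits. If $\log(1/\varepsilon)\log 2K\le n$, saving a large constant factor in events raises the cost to at least $n^2$ bits (**Corollary 2**).
4. For directed rings of even length with $m=R=rn$ and $r\ge2$, we determine the optimal coefficient up to an absolute factor (**Corollary 3**).

Unlike [9], [10], our argument makes no span assumption, and unlike [11]–[13], it gives the exact leading constant. Its analytic ingredient is the endpoint inequality for the $k$-plane transform [14], [15]. A spherical Radon transform was used for a different communication problem in [8]. The new step is to read the endpoint inequality as the price, in bits, for one agent to run ahead of the others, and to sum these prices over an arbitrary schedule. The algorithm adapts classical iterative refinement [16].

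*Notations:* Logarithms have base 2. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_p$ the $L^p$ norm of a function, and $\mathbf 1$ the all-ones vector. Integrals over affine planes use Lebesgue measure on the plane.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Network Model

There are $n\ge2$ agents on a known directed graph, and the iterations are $k=1,\dots,K$. At each iteration, each agent makes a *decision*: it either stays silent or sends one binary packet to all its out-neighbors. The decision is a Borel function of the agent's data, the packets it received at earlier iterations (with their senders and times), and random seeds. The seeds may be private or shared. Computation and memory are unrestricted.

**Assumption 1.** For each agent and iteration, the admissible packets form a prefix-free code fixed in advance.

Each transmission is an *event*. An iteration containing at least one event is a *round*. A packet's length is counted once, however many agents receive it. The model includes ETC-DNES and SETC-DNES with fixed-length encodings of the compressed values, as in the simulations of [1].

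### B. Problem Formulation

Agent $i$ has an action $x_i\in\mathbb R^d$, and $N=nd$. Its cost $J_i$ is quadratic in the profile $x\in\mathbb R^N$, so that
$$\nabla_iJ_i(x)=M_ix-b_i,\qquad M_i\in\mathbb R^{d\times N},\quad b_i\in\mathbb R^d .$$
Only agent $i$ knows $(M_i,b_i)$. Stacking the blocks gives the game mapping $Mx-b$. The constants $0<\mu<L$ are public, and $\kappa=L/\mu$.

**Assumption 2.** We have $x^\top Mx\ge\mu\|x\|^2$ for all $x$, and $\|M\|\le L$. The unique NE $x^\star=M^{-1}b$ satisfies $\|x^\star\|\le\sqrt N$.

Such games satisfy the convexity, monotonicity and Lipschitz assumptions of [1]. The radius $\sqrt N$ only fixes the unit of length.

**Definition 1.** Let $0<\varepsilon<1$. An algorithm is an *$(m,R,B)$-solver* if, for every game satisfying Assumption 2, the following holds with probability at least $2/3$. The run has at most $m$ events, $R$ rounds and $B$ bits, and the agents' final estimates $x_{(i)}$ of the profile satisfy
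$$\frac1n\sum_{i=1}^n\|x_{(i)}-x^\star\|^2\le\varepsilon^2N.\tag{1}$$

With zero initial estimates, (1) holds whenever the normalized residual of [1] is at most $\varepsilon$. Throughout, we write
$$\Lambda=\log\frac1\varepsilon,\qquad \beta(m,R)=N+\frac{N^2}{2}\Big(\frac{n-2}{m}+\frac1R\Big),\qquad \rho=\frac{\kappa-1}{4(\kappa+1)} .$$

### C. An Inequality for Integrals over Planes

Let $l=N-d$, so that $1\le l\le N-1$. For a Borel function $h\ge0$ on $\mathbb R^N$ and an $l$-dimensional subspace $F$, put
$$I_h(F)=\int_{F^\perp}\Big(\int_{F+u}h\Big)^{N+1}du .$$
Let $F$ be uniformly distributed. Christ [14] proved that the ratio $\mathbb E\,I_h(F)/\|h\|_{(N+1)/(l+1)}^{N+1}$ is bounded. Drouot [15] proved that it is maximized by $h_0(x)=(1+\|x\|^2)^{-(l+1)/2}$. We use the following consequence.

**Lemma 1.** For every Borel $h\ge0$, we have $\mathbb E\,I_h(F)\le e^{Nd/2}\|h\|_{(N+1)/(l+1)}^{N+1}$.

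*Proof.* Put
$$\gamma_j=\int_{\mathbb R^j}(1+\|x\|^2)^{-(j+1)/2}dx=\frac{\pi^{(j+1)/2}}{\Gamma((j+1)/2)}.$$
Then $\int_{F+u}h_0=\gamma_l(1+\|u\|^2)^{-1/2}$ and $\int_{\mathbb R^d}(1+\|u\|^2)^{-(N+1)/2}du=\gamma_N/\gamma_l$. The maximal ratio is therefore
$$\gamma_l^N\gamma_N/\gamma_N^{l+1}=(\gamma_l/\gamma_N)^N\gamma_N^d .$$
The inequality $\Gamma(t+\frac12)\le\sqrt t\,\Gamma(t)$ gives $\gamma_l/\gamma_N\le(N/2\pi)^{d/2}$. Stirling's bound $\Gamma(t)\ge\sqrt{2\pi}\,t^{t-1/2}e^{-t}$ gives $\gamma_N\le(2\pi e/N)^{N/2}$. Substituting these two estimates proves the lemma. ∎

## III. A LOWER BOUND FOR COMPRESSED AND EVENT-TRIGGERED NE SEEKING

In this section, we assign to each agent a *level*, which measures how many digits of its equations the transmissions have fixed at the equilibrium. We show that a lead over the other agents costs bits, that silence raises the levels very little, and that the levels must end close to $\Lambda$.

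### A. Construction of the Games

Let $Z-I\in\mathbb R^{N\times N}$ have independent centered Gaussian entries of variance $\rho^2/(16N)$. Let $w$ be uniform on $[-\frac12,\frac12]^N$ and independent of $Z$. Write $Z_i,w_i$ for the $i$th blocks of $d$ rows, and $Z_{ii}$ for the $i$th diagonal block. Agent $i$ receives $D_i=(Z_i,w_i)$ and forms
$$M_i=\tfrac{L+\mu}{2}Z_{ii}^{-1}Z_i,\qquad b_i=\tfrac{L+\mu}{2}Z_{ii}^{-1}w_i .$$
The diagonal block of $M_i$ is a multiple of the identity, so $M_ix-b_i$ is the partial gradient of a quadratic cost. The NE is $x^\star=Z^{-1}w$.

Let $\Omega_0=\{\|Z-I\|\le\rho\}$. An $N\times N$ standard Gaussian matrix has norm above $2\sqrt N+t$ with probability at most $e^{-t^2/2}$ [17]. Hence $\mathbb P(\Omega_0)\ge1-e^{-2N}>0.98$. On $\Omega_0$, the block-diagonal part $Z_{\rm bd}$ of $Z$ satisfies $\|Z_{\rm bd}-I\|\le\rho$, so
$$\|Z_{\rm bd}^{-1}Z-I\|\le\frac{2\rho}{1-\rho}\le\frac{L-\mu}{L+\mu},\qquad\|x^\star\|\le\sqrt N .$$
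Thus Assumption 2 holds on $\Omega_0$.

For the analysis only, draw an independent $\xi$, uniform on $[-\frac12,\frac12]^N$, and put
$$y=w+\varepsilon\xi,\qquad\tilde x=Z^{-1}y .$$
On $\Omega_0$ we have $\|\tilde x-x^\star\|\le\varepsilon\sqrt N$.

Call a $d\times N$ matrix *tame* if its $d$ singular values lie in $[\frac12,\frac32]$. Every $Z_i$ is tame on $\Omega_0$. For a Borel set $S$ of values of $D_i$, define
$$\psi_S(Z_i,y_i)=\mathbb 1\{Z_i\text{ tame}\}\,\varepsilon^{-d}\operatorname{vol}\big\{t\in[-\tfrac12,\tfrac12]^d:(Z_i,t)\in S,\ \|y_i-t\|_\infty\le\tfrac\varepsilon2\big\},$$
$$g_i(S)=\mathbb P(D_i\in S),\qquad f_i(S,x)=\mathbb E\,\psi_S(Z_i,Z_ix).$$
Given a tame $Z_i$, the function $\psi_S(Z_i,\cdot)$ is the density of $y_i$ restricted to the event $D_i\in S$. We have $0\le\psi_S\le1$ and $\mathbb E\int\psi_S\,dy_i\le g_i(S)$. Moreover, $f_i$ is monotone in $S$, and
$$f_i(S,x)\le\min\{1,\ \varepsilon^{-d}g_i(S)\}.\tag{2}$$

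Now fix an algorithm and its seeds. A *history* is the list of all decisions up to some iteration. Let $S_i(k)$ be the set of values of $D_i$ for which agent $i$, fed with the recorded packets, makes its recorded decisions at iterations $1,\dots,k$. These sets decrease in $k$, and $S_i(0)$ is the whole space. A history through iteration $k$ occurs exactly when $D_i\in S_i(k)$ for all $i$, which is the usual rectangle property [18]. Its probability is therefore $\prod_ig_i(S_i(k))$. There are countably many histories, and we discard those of probability zero.

Along the actual run, define the level $a_i(k)$ and the cost $\phi_i$ by
$$a_i(k)=\frac1d\log\frac{f_i(S_i(k),\tilde x)}{g_i(S_i(k))},\qquad\phi_i=\log\frac1{f_i(S_i(K),\tilde x)} .$$
By (2), we have $a_i(0)\le0$, $a_i(k)\le\Lambda$ and $\phi_i\ge0$.

### B. Communication Analysis

**Lemma 2.** For every $i$ and every Borel set $S$,
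$$\int_{\mathbb R^N}f_i(S,x)^{n+1/d}\,dx\le(64/\rho)^Ng_i(S)^n .$$

*Proof.* For $h\ge0$, put
$$\hat h(Z_i,y_i)=\det(Z_iZ_i^\top)^{-1/2}\int_{\{x:Z_ix=y_i\}}h .$$
Fubini's theorem gives $\int h\,f_i(S,\cdot)=\mathbb E\int\psi_S\hat h\,dy_i$. For tame $Z_i$, the substitution $y_i=Z_iu$ with $u\perp\ker Z_i$ gives
$$\int\hat h^{N+1}dy_i=\det(Z_iZ_i^\top)^{-N/2}I_h(\ker Z_i)\le2^{Nd}I_h(\ker Z_i).$$

Compare $Z_i$ with a $d\times N$ matrix of independent $\mathcal N(0,1/N)$ entries, whose kernel is uniformly distributed. On tame matrices, the density of the latter is at least $(N/2\pi)^{Nd/2}e^{-9Nd/8}$. The density of $Z_i$ is at most $(N/2\pi)^{Nd/2}(4/\rho)^{Nd}$. By Lemma 1 and $8e^{13/8}<64$,
$$\mathbb E\Big[\mathbb 1\{Z_i\text{ tame}\}\int\hat h^{N+1}dy_i\Big]\le(64/\rho)^{Nd}\|h\|_{(N+1)/(l+1)}^{N+1}.$$
Since $\psi_S^{(N+1)/N}\le\psi_S$, Hölder's inequality yields
$$\int h\,f_i(S,\cdot)\le\big[g_i(S)^N(64/\rho)^{Nd}\big]^{1/(N+1)}\|h\|_{(N+1)/(l+1)}.$$
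The exponent dual to $(N+1)/(l+1)$ is $(N+1)/d=n+1/d$. The lemma follows by duality. ∎

The next lemma is the main step. It bounds every lead that agent $i$ ever takes by a single number. Set
$$\lambda=N\log\frac{128}\rho+\log(128nK),\qquad c_i=\frac{\phi_i+d\lambda}{Nd}\ge0 .$$

**Lemma 3.** On $\Omega_0$, outside an event of probability at most $2^{-7}$, all levels are finite and
$$\frac1n\sum_{j\ne i}\big(a_i(k)-a_j(k-1)\big)\le c_i\qquad\text{for all }i\text{ and }1\le k\le K.\tag{3}$$

*Proof.* Fix $i$ and $k$. The history through iteration $k-1$, together with agent $i$'s decision at iteration $k$, partitions the data space into products $S_1\times\dots\times S_n$. Here $S_i=S_i(k)$, and $S_j=S_j(k-1)$ for $j\ne i$. Fix one product and abbreviate $f_j(x)=f_j(S_j,x)$ and $g_j=g_j(S_j)$.

For a Borel set $X\subset\mathbb R^N$, substitute $y=Zx$. Since $|\det Z|\le2^N$ on $\Omega_0$ and the blocks $Z_j$ are independent,
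$$\mathbb P\big(\Omega_0,\ D_j\in S_j\ \forall j,\ \tilde x\in X\big)=\mathbb E\Big[\mathbb 1_{\Omega_0}|\det Z|\int_X\prod_j\psi_{S_j}(Z_j,Z_jx)\,dx\Big]\le2^N\int_X\prod_jf_j .$$
Take
$$X=\Big\{x:\ \prod_j\frac{f_j(x)}{g_j}\le2^{-\lambda}\frac{f_i(x)^{n+1/d}}{g_i^n}\Big\}.$$
By Lemma 2, the probability is at most $2^{-\lambda}(128/\rho)^N\prod_jg_j$. Summing over the partition gives $1/(128nK)$. Summing over $i$ and $k$ then gives $2^{-7}$.

If $\tilde x\notin X$, every $f_j(\tilde x)$ is positive. Taking logarithms gives
$$d\sum_{j\ne i}\big(a_i(k)-a_j(k-1)\big)\le\lambda+\frac1d\log\frac1{f_i(S_i(k),\tilde x)}\le\lambda+\frac{\phi_i}d,$$
where the last step uses $S_i(K)\subset S_i(k)$. Dividing by $N$ gives (3). ∎

**Lemma 4.** Let $m'$ be the number of events in the run. Outside an event of probability at most $2^{-7}$,
$$\sum_{(i,k):\ i\text{ silent at }k}\log\frac{g_i(S_i(k-1))}{g_i(S_i(k))}\le2m'+14 .$$

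*Proof.* Reveal the decisions one at a time, ordered by iteration and then by agent. Let $\theta$ be the conditional probability that the next decision is silence. By independence of the data, if that decision is indeed silence, then $\theta=g_i(S_i(k))/g_i(S_i(k-1))$.

Form a running product with factor $\theta^{-1/2}$ for silence and factor $\frac12$ for an event. Each factor has conditional mean $\sqrt\theta+(1-\theta)/2\le1$. By Markov's inequality, the final product exceeds $2^7$ with probability at most $2^{-7}$. Taking logarithms proves the claim. ∎

**Lemma 5.** On $\Omega_0$, outside an event of probability at most $2^{-7}$, the accuracy condition (1) implies
$$\sum_{j=1}^n\big(\Lambda-a_j(K)\big)\le18n .$$

*Proof.* Let $\mathcal E_i$ be the event that $\Omega_0$ holds, that $\|x_{(i)}-\tilde x\|\le3\varepsilon\sqrt N$, and that $\sum_{j\ne i}(\Lambda-a_j(K))\ge9n$. Fix a complete history, with sets $S_j$, and abbreviate $f_j,g_j$ as before. The last condition says that
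$$\prod_{j\ne i}f_j(\tilde x)\le\varepsilon^{-l}2^{-9N}\prod_{j\ne i}g_j .\tag{4}$$

Condition on $\xi_i$ and on a value $D_i\in S_i$. This fixes the estimate $x_{(i)}$ for this history, as well as the $l$-dimensional plane $\{x:Z_ix=y_i\}$ containing $\tilde x$. On $\Omega_0$, the map $x\mapsto(Z_jx)_{j\ne i}$ is a bijection from this plane to $\mathbb R^l$ with Jacobian at most $2^N$. As in Lemma 3, the density of $\tilde x$ on the plane, restricted to $\Omega_0$ and to this history, is therefore at most $2^N\prod_{j\ne i}f_j$.

An $l$-dimensional ball of radius $\sqrt N$ has volume at most $e^{N/2}\int_{\mathbb R^l}e^{-\|x\|^2/2}dx\le(2\pi e)^{N/2}$. Integrate the density over the points within $3\varepsilon\sqrt N$ of $x_{(i)}$ that satisfy (4). Then integrate over $D_i\in S_i$ and $\xi_i$, and sum over histories. This gives
$$\mathbb P(\mathcal E_i)\le(6\sqrt{2\pi e})^N2^{-9N}\le2^{-4N}.$$
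The union of the events $\mathcal E_i$ has probability at most $n2^{-4N}\le2^{-7}$.

Under (1), two different agents have error at most $\sqrt2\,\varepsilon\sqrt N$, so their estimates lie within $3\varepsilon\sqrt N$ of $\tilde x$. Outside the union, $\sum_{j\ne i}(\Lambda-a_j(K))<9n$ holds for both of them. All terms are nonnegative, so adding the two inequalities proves the lemma. ∎

The following theorem is the main result.

**Theorem 1.** Let Assumption 1 hold, and let $n\le m\le nR$. On any directed graph, every $(m,R,B)$-solver with $K$ iterations satisfies
$$B\ge\beta(m,R)\Lambda-\Delta,\qquad\Delta=N^2\Big(80+\log\frac1\rho\Big)+N\log K+m\log\Big(e+\frac{enK}m\Big).\tag{5}$$
More generally, (5) holds for any algorithm acting on the random data $D_1,\dots,D_n$ for which $\Omega_0$, condition (1) and the three budgets hold together with probability greater than $1/32$.

*Proof.* For a solver, this probability is at least $0.98\cdot\frac23$, so it suffices to prove the second statement. By averaging, fix seeds for which the probability remains above $1/32$.

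*Choice of a run.* The slots occupied by at most $m$ events can be chosen in at most $\binom{nK+m}{m}\le(e+enK/m)^m$ ways. Given the slots, the concatenated packets form a prefix-free code. Hence at most $2^H$ histories respect the budgets, where $H=B+m\log(e+enK/m)$. Those of probability below $2^{-H-7}$ have total probability at most $2^{-7}$.

Since $4\cdot2^{-7}=1/32$, there is a run that satisfies (1), the budgets, the conclusions of Lemmas 3–5, and
$$H+7\ge\sum_i\log\frac1{g_i(S_i(K))}=\sum_i\phi_i+d\sum_ia_i(K).\tag{6}$$
Fix such a run.

*Progress made at events.* Define
$$A_i(k)=\max\{0,a_i(0),\dots,a_i(k)\},\qquad s_i(k)=A_i(k)-A_i(k-1)\ge0 .$$
Then $A_i(0)=0$ and $A_i(K)\le\Lambda$. By Lemma 5, the sum of all increments $s_i(k)$ is at least $n\Lambda-18n$. Since $f_i(S_i(k),\tilde x)$ is nonincreasing in $k$,
$$s_i(k)\le\max\{0,a_i(k)-a_i(k-1)\}\le\log\frac{g_i(S_i(k-1))}{g_i(S_i(k))}.$$
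Let $\sigma\ge0$ be the sum of $s_i(k)$ over the pairs $(i,k)$ that are events. By Lemma 4 and $m\ge n\ge2$,
$$\sigma\ge n\Lambda-18n-2m-14\ge n\Lambda-27m .$$
It follows that
$$\sigma^2\ge n^2\Lambda^2-54nm\Lambda,\tag{7}$$
because the right side is negative whenever $n\Lambda<27m$.

*Summation of the leads.* Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and $\Phi(k)=\frac12\|\Pi A(k)\|^2$. If $s_i(k)>0$, then $A_i(k)=a_i(k)$. Since $A_j(k-1)\ge a_j(k-1)$, inequality (3) then gives
$$c_i\ge[\Pi A(k-1)]_i+\Big(1-\frac1n\Big)s_i(k).$$
Multiply by $s_i(k)$, sum over $i$, and use the identity
$$\Phi(k)-\Phi(k-1)=s(k)^\top\Pi A(k-1)+\frac12\|s(k)\|^2-\frac1{2n}\big(\mathbf 1^\top s(k)\big)^2 .$$
This gives
$$\sum_ic_is_i(k)\ge\Phi(k)-\Phi(k-1)+\frac{n-2}{2n}\|s(k)\|^2+\frac1{2n}\big(\mathbf 1^\top s(k)\big)^2.\tag{8}$$

There are at most $m$ events, and they lie in at most $R$ iterations. The Cauchy–Schwarz inequality therefore gives
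$$\sum_k\|s(k)\|^2\ge\frac{\sigma^2}m,\qquad\sum_k\big(\mathbf 1^\top s(k)\big)^2\ge\frac{\sigma^2}R .$$
Write $\chi=(n-2)/m+1/R$, and note that $m\chi\le2n$. Summing (8) over $k$, with $\Phi(0)=0\le\Phi(K)$, yields
$$\Lambda\sum_ic_i\ge\sum_ic_iA_i(K)\ge\frac{\chi\sigma^2}{2n}.$$
By (7), we obtain $\sum_ic_i\ge\frac12n\chi\Lambda-54n$.

*Conclusion.* We have $\sum_i\phi_i=Nd\sum_ic_i-N\lambda$. Inequality (6) and Lemma 5 now give
$$H\ge\Big(N+\frac{N^2\chi}2\Big)\Lambda-54N^2-N\lambda-18N-7 .$$
The subtracted terms total $N^2(61+\log\frac1\rho)+N\log K+N\log n+25N+7$. For $N\ge2$, this is at most $N^2(80+\log\frac1\rho)+N\log K$. This proves (5). ∎

**Remark 1.** Some dependence on $K$ is unavoidable, because an agent can encode a message in the time at which it triggers. See [19] for this effect in control.

**Remark 2.** Suppose each agent is required to estimate only its own action. On the complete graph, one further round with $n$ events and $N\Lambda+O(N)$ bits publishes these estimates to accuracy $2\varepsilon$. The term of order $N^2$ in $\beta$ therefore remains a lower bound, with $m+n$ and $R+1$ in place of $m$ and $R$.

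## IV. STAGGERED QUANTIZED REFINEMENT FOR NE SEEKING (SQR-NES)

In this section, we show that the coefficient $\beta(m,R)$ is attained on the complete graph. Each agent describes a subspace once, at low precision, and afterwards sends only corrections.

### A. Algorithm Development

Let $q$ divide $n$, and split the agents into $q$ groups of equal size. The algorithm makes $r$ *sweeps*. In each sweep, groups $1,\dots,q$ transmit in turn, one round per group. Thus $m=rn$ and $R=rq$. Put
$$p=\lceil\Lambda/r+\log(17\kappa^2)\rceil,\qquad p'=p+\lceil\log(32\kappa^2)\rceil,\qquad\delta_t=L\sqrt N\,(17\kappa2^{-p})^t .$$
An integer $z$ is *coded with parameter $p$* by its sign, the $p$ lowest bits of $|z|$, and the remaining quotient in unary. This code is prefix-free and has length at most $p+2+2^{-p}|z|$.

**Transmission of subspaces.** This takes place in the first sweep only. Before group $j$ speaks, all agents know a subspace $\mathcal W_j$ of dimension $N_j=N(q-j+1)/q$, where $\mathcal W_1=\mathbb R^N$. Let $\Pi_j$ be the orthogonal projector onto $\mathcal W_j$.

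The agents use a common $\frac12$-net, in spectral norm, of the $d\times N$ matrices with orthonormal rows in $\mathcal W_j$. By a volume comparison, it can be chosen with at most $5^{dN}$ elements. For each net element $U_0$, fix a matrix $U_1$ whose rows complete those of $U_0$ to an orthonormal basis of $\mathcal W_j$.

Agent $i$ in group $j$ chooses a matrix $U$ with $d$ orthonormal rows in $\mathcal W_j$ whose span contains the rows of $M_i\Pi_j$. It picks a net element with $\|U-U_0\|\le\frac12$. Then $\|UU_0^\top-I\|\le\frac12$ and $\|UU_1^\top\|\le\frac12$, so
$$M_i\Pi_j=C_i(U_0+T_iU_1),\qquad C_i=M_iU_0^\top,\qquad T_i=(UU_0^\top)^{-1}UU_1^\top,\tag{9}$$
with $\|C_i\|\le L$ and $\|T_i\|\le1$. The agent rounds each entry of $T_i$, independently and without bias, to an adjacent multiple of $2^{-p}/\sqrt N$. It sends the index of $U_0$ and the rounded matrix $\tilde T_i$, coded with parameter $p$.

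All agents now know $P_i=U_0+\tilde T_iU_1$. Let $\mathcal H_j$ be the span of the rows of the matrices $P_i$ in group $j$, and let $\mathcal W_{j+1}$ be its orthogonal complement in $\mathcal W_j$. The run fails if these rows are dependent or if some $C_i$ is singular. The matrix $C_i$ is never sent.

**Transmission of corrections.** All agents keep the same estimate $x$, initially zero. Sweep $t=0,\dots,r-1$ proceeds as follows.

1. For $j=1,\dots,q$:
   - Each agent $i$ in group $j$ computes $\theta_i=C_i^{-1}\big(b_i-M_i(x+v_1+\dots+v_{j-1})\big)$.
   - It rounds each entry to the nearest multiple of $2^{-p}\delta_t/(L\sqrt N)$ and sends the result $\tilde\theta_i$, coded with parameter $p'$.
   - All agents compute the unique $v_j\in\mathcal H_j$ with $P_iv_j=\tilde\theta_i$ for every $i$ in group $j$.
2. All agents replace $x$ by $x+v$, where $v=v_1+\dots+v_q$.

In the first sweep, the subspace and the correction share one packet.

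### B. Convergence Analysis

For $i$ in group $j$, let $E_i=C_iP_i-M_i\Pi_j=C_i(\tilde T_i-T_i)U_1$. If the run fails at some group, put $E_i=0$ for the later groups. Stack these blocks into $E$, and put $\tilde M=M+E$.

**Lemma 6.** With probability at least $1-e^{-3N}$, we have $\|E\|\le4L2^{-p}\le\mu/4$.

*Proof.* Fix unit vectors $u,v\in\mathbb R^N$. Given the earlier groups, $u_i^\top E_iv$ is a linear combination of independent centered rounding errors. Each error ranges over an interval of length $2^{-p}/\sqrt N$, and the squared coefficients sum to at most $L^2\|u_i\|^2$. Applying Hoeffding's lemma group by group gives, for all real $\tau$,
$$\mathbb E\exp(\tau u^\top Ev)\le\exp\big(\tau^2L^24^{-p}/(8N)\big).$$
Hence $\mathbb P(u^\top Ev>2L2^{-p})\le e^{-8N}$.

The unit sphere has a $\frac14$-net with at most $9^N$ points, and $\|E\|$ is at most twice the maximum of $u^\top Ev$ over pairs of net points. A union bound gives the first inequality, since $81^Ne^{-8N}\le e^{-3N}$. The second follows from $2^p\ge17\kappa^2$. ∎

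**Theorem 2.** Let the graph be complete, let $q$ divide $n$, and let $r\ge1$ be an integer. Then SQR-NES is an $(rn,rq,B)$-solver with $rq$ iterations and
$$B\le\beta(rn,rq)\Lambda+(N^2+rN)(15+4\log\kappa).$$

*Proof.* Work on the event of Lemma 6, whose probability exceeds $2/3$. The singular values of $\tilde M$ then lie in $[3\mu/4,2L]$. For $i$ in group $j$,
$$\tilde M_i=M_i(I-\Pi_j)+C_iP_i.\tag{10}$$

*The run does not fail.* Suppose that groups $1,\dots,j-1$ have passed. Their rows of $\tilde M$ are independent and lie in $\mathcal W_j^\perp$, so by counting dimensions they span it. By (10), any combination $\sum_iu_i^\top C_iP_i$ over group $j$ therefore equals $\tilde u^\top\tilde M$ for a vector $\tilde u$ extending $u=(u_i)$. Its norm is at least $\frac34\mu\|u\|$. Hence each $C_i$ is invertible, and the rows of the matrices $P_i$ are independent.

Taking a single block and using (9) also gives
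$$2\|u_i^\top C_i\|\ge\|u_i^\top M_i\Pi_j\|\ge\|u_i^\top C_iP_i\|-\|E\|\|u_i\|\ge\tfrac\mu2\|u_i\| .$$
Thus $\|C_i^{-1}\|\le4/\mu$.

*Accuracy.* We show by induction that $\|b-Mx\|\le\delta_t$ before sweep $t$. This holds for $t=0$, since $b=Mx^\star$. By (10) and the orthogonality of the spaces $\mathcal H_j$,
$$\tilde Mv=b-Mx+\zeta,\qquad\zeta_i=C_i(\tilde\theta_i-\theta_i),\qquad\|\zeta\|\le2^{-p}\delta_t .$$
Hence $\|v\|\le4\delta_t/\mu$, and
$$\|b-M(x+v)\|=\|Ev-\zeta\|\le(16\kappa+1)2^{-p}\delta_t\le\delta_{t+1}.$$
After $r$ sweeps, $\|x-x^\star\|\le\delta_r/\mu\le\varepsilon\sqrt N$.

*Bits for the subspaces.* The matrix $T_i$ has $d(N_j-d)$ entries, whose absolute values sum to at most $d\sqrt N$. The absolute values of the transmitted integers thus sum to at most $dN(2^p+1)$. The net index takes at most $3dN$ bits. Agent $i$ therefore sends at most $d(N_j-d)p+7dN$ bits. The sum over all agents is
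$$\frac{N^2}2\Big(1+\frac1q-\frac2n\Big)p+7N^2=r(\beta-N)p+7N^2,\qquad\beta=\beta(rn,rq).$$

*Bits for the corrections.* We have $\tilde\theta_i=C_i^{-1}\tilde M_iv_j$, and the vectors $v_j$ are orthogonal. Hence the stacked vector satisfies $\|\tilde\theta\|\le8\kappa\|v\|\le32\kappa\delta_t/\mu$. The absolute values of the $N$ integers sent in one sweep therefore sum to at most $32\kappa^2N2^p\le N2^{p'}$. Each sweep costs at most $N(p'+3)$ bits.

The total is at most $r\beta p+7N^2+rN(\log(32\kappa^2)+4)$. Using $p\le\Lambda/r+\log(17\kappa^2)+1$ and $r\beta\le N^2+rN$ gives the stated bound. ∎

Let $B^\star$ denote the least $B$ for which an $(m,R,B)$-solver with $K$ iterations exists on the given graph. Theorems 1 and 2 immediately give the following.

**Corollary 1.** Let the graph be complete, and let $m=rn$, $R=rq$ and $K\ge R$, where $q$ divides $n$. Then
$$-\Delta\le B^\star-\beta(m,R)\Lambda\le(N^2+rN)(15+4\log\kappa).$$
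In particular, if $n,d,\kappa,r,q$ are fixed and $\log K=o(\Lambda)$, then $B^\star/\Lambda\to\beta(m,R)$ as $\varepsilon\to0$.

**Remark 3.** With $r$ events per agent, simultaneous transmission ($q=1$) gives $\beta=N+N(N-d)/r$. Transmission in turns ($q=n$) gives $\beta=N+N(N-d)/(2r)$. Taking turns thus halves the excess over $N$. In the limit of Corollary 1, no adaptive choice of speakers reduces it further.

The next corollary concerns large networks at moderate accuracy.

**Corollary 2.** Let $d=1$ and $\Lambda\ge1$.

1. On the complete graph, there is a solver with $O(\kappa^2\Lambda)$ iterations, $O(\kappa^2n\Lambda)$ events and $O(\kappa^3n\Lambda)$ bits.
2. Suppose that $\Lambda\log2K\le n$ and $n\le m\le n\Lambda/\big(4(83+\log\frac1\rho)\big)$. Then, on any graph, every solver with $m$ events has $B\ge n^2$.

*Proof.* For the first claim, use gradient play with a shrinking quantizer, as in [5]. Suppose $\|x-x^\star\|\le\delta$. Each agent rounds its partial gradient to the nearest multiple of $\mu\delta/(2\sqrt n)$ and sends it in signed unary. This takes $O(\kappa n)$ bits in total. A step of size $\mu/L^2$ along the negative of the rounded game mapping leaves an error of at most
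$$\sqrt{1-\kappa^{-2}}\,\delta+\frac{\delta}{4\kappa^2}\le\Big(1-\frac1{4\kappa^2}\Big)\delta .$$
Starting from $\delta=\sqrt n$, we need $O(\kappa^2\Lambda)$ iterations.

For the second claim, we may take $R=m$. Then $\beta\Lambda\ge n^3\Lambda/(4m)\ge n^2(83+\log\frac1\rho)$. Moreover, $n\log K\le n^2$ and $m\log(e+enK/m)\le3m\log2K\le n^2$. Hence $\Delta\le n^2(82+\log\frac1\rho)$, and Theorem 1 gives $B\ge n^2$. ∎

**Corollary 3.** Let the graph be a directed ring of even length $n$. Fix $d$, $\kappa$ and an integer $r\ge2$. Let $m=R=rn\le K$ and $\log K=o(\Lambda)$. Then, as $\varepsilon\to0$,
$$\frac n{512}\Big(N+\frac{N^2}r\Big)-o(1)\le\frac{B^\star}\Lambda\le n\Big(N+\frac{N^2}r\Big)+o(1).$$

*Proof.* For the upper bound, run SQR-NES in ring order with $q=n$ and $r-1$ sweeps. Each agent sends its own packet together with the preceding $n-2$ packets. After the last sweep, $n-2$ further events deliver the remaining packets. Every packet is sent at most $n-1$ times, and $\beta((r-1)n,(r-1)n)\le N+N^2/r$.

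For the lower bound, run a solver on the random data of Section III. Choose an antipodal pair of agents uniformly at random. By Markov's inequality, in a successful run this pair has at most $16r$ events and $16B/n$ bits with probability at least $3/4$. Hence, for some fixed pair, these two bounds hold together with $\Omega_0$ and (1) with probability above $1/32$.

Regard the two arcs ending at these agents as two agents, each with $N/2$ rows of $(Z,w)$. They communicate only through the packets of the pair. Let each output the average of its members' estimates, so that (1) persists by convexity. The second statement of Theorem 1, with two agents and $16r$ events and rounds, gives
$$\frac{16B}n\ge\Big(N+\frac{N^2}{32r}\Big)\Lambda-o(\Lambda).$$
This implies the stated lower bound. ∎

## V. NUMERICAL ILLUSTRATION

The table evaluates Corollary 1 for the dimensions simulated in [1], namely $n=50$ and $d=2$. Each entry is the optimal worst-case number of bits per binary digit of accuracy on the complete graph.

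| Events per agent | Simultaneous ($q=1$) | In turns ($q=50$) |
|---|---|---|
| 1 | 9900 | 5000 |
| 10 | 1080 | 590 |
| 100 | 198 | 149 |

These values are limits as $\varepsilon\to0$, computed from the formula. They do not describe the particular sparse game of [1], and at the accuracy $10^{-2}$ used there, the remainder $\Delta$ exceeds the leading term.

## VI. CONCLUSION AND FUTURE WORK

We have proved a lower bound on the bits needed for NE seeking in strongly monotone quadratic games, in terms of the numbers of events and rounds. It applies to arbitrary compressors and triggers with self-delimiting packets. Its leading coefficient is attained on the complete graph under the divisibility conditions of Corollary 1. Thus the two savings pursued in [1] conflict in the worst case: halving both events and rounds doubles the part of the coefficient that exceeds $N$. It remains open to find the exact coefficient for other budgets and for general directed graphs, and to determine how the remainder depends on $\kappa$.
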